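# Estimating Correlation Clustering Cost without Additive Error in Adjacency-List Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal correlation clustering cost of a graph measures how far the graph is from a disjoint union of cliques. Assadi, Shah, and Wang (NeurIPS 2023) showed how to estimate this cost in one pass over an $n$-vertex graph with polylog$(n)$ memory. Their estimates carry an additive error of $\delta n^2$, and some additive error is unavoidable when edges arrive in arbitrary order.

We show that the additive error disappears when the graph is streamed as adjacency lists. We give two single-pass algorithms: a $(6+\varepsilon)$-approximation in $O(\varepsilon^{-2}\log n)$ bits, and a $(3+\varepsilon)$-approximation in $\mathrm{poly}(\log n,1/\varepsilon)$ bits. Both guarantees hold for every graph, however small its optimal cost. To our knowledge, the best previous space bound for any purely multiplicative guarantee in this model was $\tilde O(n)$. We also show that every ratio below $4/3$ requires $\Omega(\sqrt n)$ bits.

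## 1 Introduction

In correlation clustering [BBC04], each pair among $n$ vertices is labeled $(+)$ or $(-)$. A partition of the vertices pays one unit for each $(+)$ pair it separates and for each $(-)$ pair it keeps together. We write $\mathsf{OPT}$ for the minimum cost. The standard benchmark is the Pivot algorithm [ACN05], which is a 3-approximation. With $\tilde O(n)$ memory, one pass suffices for a constant approximation [AW22], for a $(3+\varepsilon)$-approximation [CKL+25], and, given exponential time, for a $(1+\varepsilon)$-approximation [BCMT23].

Assadi, Shah, and Wang [ASW23] asked what can be learned about the *value* $\mathsf{OPT}$ with far less memory. Call a number in $[\mathsf{OPT},\ \alpha\,\mathsf{OPT}+\beta]$ an $(\alpha,\beta)$-approximation. They obtained an $(O(1),\delta n^2)$-approximation in $\mathrm{polylog}(n)/\delta^5$ space, with a constant of at least $10^7$. They also obtained a $(3+\varepsilon,\delta n^2)$-approximation in $2^{O(1/\delta)}\mathrm{polylog}(n)/\varepsilon$ space. As they note, such guarantees cannot compare two well-clusterable inputs. They are also uninformative on graphs with fewer than $\delta n^2$ positive edges.

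Additive error has since remained part of the problem. Liu, Villalobos, and Zhang [LVZ26] studied streams of vertices equipped with a similarity oracle. They obtained additive error $n^{c}$ with $O(1)$ passes and $\tilde O(n^{1-c/4})$ space. A purely multiplicative guarantee requires $\Omega(n)$ bits both in their model and in arbitrary-order edge streams [ACG+15].

In neither model does the algorithm see the whole neighborhood of each vertex at once. Yet graphs are commonly stored vertex by vertex, and similarity matrices row by row. A scan of such data is an *adjacency-list stream*, a standard model for subgraph counting [MVV16]. The work we know on modifying graphs into cliques in this model assumes a small vertex cover [OvL21]. This leads to the following question:

> *If each vertex arrives with its neighbors, can polylogarithmic memory estimate the correlation clustering cost with **no additive error**?*

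### 1.1 Our Contributions

The answer is yes, and a constant number of machine words is enough.

> **Result 1.** One pass over an adjacency-list stream and $O(\varepsilon^{-2}\log n)$ bits suffice for a $(6+\varepsilon,0)$-approximation of $\mathsf{OPT}$ with probability $0.99$.

In particular, this algorithm notices a single missing edge in a union of cliques of arbitrary sizes. Our second algorithm reaches the ratio of Pivot.

> **Result 2.** One pass over an adjacency-list stream and $\mathrm{poly}(\log n,1/\varepsilon)$ bits suffice for a $(3+\varepsilon,0)$-approximation of $\mathsf{OPT}$ with high probability.

Neither algorithm needs to store or reread a whole list. Both sketches are sums over vertices, so machines that hold disjoint sets of lists and share random seeds can compute them with one short message each. The first algorithm only updates counters. The second ends with an exhaustive search, which stays within the space bound but takes $2^{\mathrm{poly}(\log n,1/\varepsilon)}$ time.

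A constant multiplicative loss remains necessary.

> **Result 3.** For every constant $\alpha<4/3$, a single-pass $(\alpha,0)$-approximation in adjacency-list streams requires $\Omega(\sqrt n)$ bits. This remains true with a small additive error of $\Theta(n)$.

We do not determine the best ratio between $4/3$ and $3$.

### 1.2 Our Techniques

**Upper bound of Result 1.** We sum, over all positive edges, a distance between the neighborhoods of the two endpoints. This is a smoothed count of the sparse edges of [ASW23]. Sums of this kind are known to track $\mathsf{OPT}$ up to constants: see [CLM+21], and [DMN24] for the upper bound with the Jaccard distance. We use a distance whose sum lies between $\mathsf{OPT}/2$ and $3\,\mathsf{OPT}$, which we prove using one round of parallel Pivot (cf. [BCMT22]).

Sampling edges to estimate this sum would bring back additive error. Instead, the two endpoints of an edge add their neighborhoods to a sketch with opposite signs, so that the perfectly clustered part of the graph cancels. The signs are borrowed from graph sketching [AGM12], and the sketch is a product form of the AMS sketch [AMS99, IM08, BCL+10].

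**Upper bound of Result 2.** Each vertex $w$ chooses its own best cluster, judged only on the lists of vertices in $N[w]$. These choices may be inconsistent. Our main structural lemma shows that their costs still determine $\mathsf{OPT}$ within a factor of 3. Its proof uses cluster-insertion moves like those of [CLP+24].

We then estimate the sum of the local costs as the quantity from Result 1 plus a correction. For a nearly perfect neighborhood, the correction splits into one term per vertex. Otherwise, it can be read from a small induced subgraph, in the spirit of [GGR98, AFKK03]. Level sampling, as in [IW05], and a second cancelling sketch collect this data in one pass.

**Lower bound.** We adapt the reduction from Boolean Hidden Matching to matching size in [EHL+15]. Fixed edges between the two players' vertices ensure that each list belongs to one player.

## 2 Preliminaries

**Notation.** Let $G=(V,E)$ be the graph of $(+)$ edges, with $V=[n]$. We write $N[v]$ for the closed neighborhood of $v$, and $d_v=|N[v]|$. Fix an optimal clustering $\mathcal O$. Let $O(v)$ be the cluster of $v$, and let $o_v=|N[v]\triangle O(v)|$ be the number of mistakes at $v$. Then $\sum_v o_v=2\,\mathsf{OPT}$. Also $o_v\le d_v$, since otherwise isolating $v$ would lower the cost. For a function $f$ and a set $X$, we write $f(X)=\sum_{x\in X}f(x)$.

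**The streaming model.** The stream has one contiguous block for each vertex, consisting of its name followed by its neighbors. The order of the blocks, and the order inside each block, are arbitrary. Any $(-)$ entries are ignored. Our space bounds include random seeds and post-processing.

**Standard tools.** Besides Hoeffding's inequality, the minimax theorem, and the Schwartz–Zippel lemma, we use the following two results.

**Proposition 2.1** ([BR94]). *Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent $[0,1]$ variables with $\mathbb E X=\mu$. For every $a>0$,*
$$\Pr(|X-\mu|\ge a)\le 8\big((t\mu+t^2)/a^2\big)^{t/2}.$$

**Proposition 2.2** (Boolean Hidden Matching, [VY11]). *Let $4$ divide $k$. Alice holds $x\in\{0,1\}^k$. Bob holds a perfect matching on $[k]$ with a bit $w_{ij}$ on each edge. Either all of his edges satisfy $x_i\oplus x_j=w_{ij}$, or none does. Deciding which, with probability $0.99$ and one message from Alice to Bob, requires $\Omega(\sqrt k)$ bits.*

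## 3 An Algorithm based on Neighborhood Distances

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is a single-pass adjacency-list algorithm that uses $O(\varepsilon^{-2}\log n)$ bits and outputs a $(6+\varepsilon,0)$-approximation with probability at least $0.99$.*

### 3.1 A proxy for the cost

For sets $A,B$, let $\mathrm{dist}(A,B)=1-|A\cap B|^2/(|A||B|)$, with value $1$ if either set is empty. Define
$$\mathrm{dist}(u,v)=\mathrm{dist}(N[u],N[v]),\qquad J(u,v)=\frac{|N[u]\triangle N[v]|}{|N[u]\cup N[v]|},\qquad \Psi=\sum_{uv\in E}\mathrm{dist}(u,v).$$

**Claim 3.1.** $J(u,v)\le \mathrm{dist}(u,v)\le |N[u]\triangle N[v]|/\max(d_u,d_v)$.

*Proof.* Let $c=|N[u]\cap N[v]|$, and write $d_u=c+a$ and $d_v=c+b$ with $a\ge b$. The first inequality follows from $d_ud_v\ge c(c+a+b)$. The second follows from $d_ud_v-c^2=c(a+b)+ab\le(a+b)d_v$. ∎

**Lemma 3.2.** $\mathsf{OPT}/2\le\Psi\le3\,\mathsf{OPT}$.

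*Proof.* The edges cut by $\mathcal O$ contribute at most $\mathsf{OPT}$ to $\Psi$. An uncut edge has $|N[u]\triangle N[v]|\le o_u+o_v$, so it contributes at most $o_u/d_u+o_v/d_v$. These terms sum to at most $\sum_u o_u=2\,\mathsf{OPT}$.

For the other inequality, let $U_{uv}=|N[u]\cup N[v]|$ and $U_{uvw}=|N[u]\cup N[v]\cup N[w]|$. Put
$$\Phi=\sum_{uv\in E}J(u,v)=\sum_u\sum_{w\in N[u]}\frac{|N[w]\setminus N[u]|}{U_{uw}}\le\Psi .$$
Order $V$ uniformly at random. Give $u$ the label $w$ if $w\in N[u]$ and $w$ comes first in $N[u]\cup N[w]$. Each vertex gets at most one label. Cluster the vertices by label, leaving unlabeled vertices as singletons. Distinct vertices $u,v$ are then together with probability $\sum_{w\in N[u]\cap N[v]}1/U_{uvw}$.

Since $U_{uvw}\ge U_{uw}$, summing over non-edges gives an expected cost of at most $\Phi/2$. An edge $uv$ is cut with probability
$$J(u,v)+\sum_{w\in N[u]\cap N[v]}\Big(\frac1{U_{uv}}-\frac1{U_{uvw}}\Big).$$
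Each summand is at most $|N[w]\setminus N[u]|/(d_uU_{uw})$, and the same holds with $v$ in place of $u$. Average the two bounds. For fixed $u,w$ there are at most $d_u$ choices of $v$, so the edges cost at most $\Phi+\Phi/2$ in expectation. Hence $\mathsf{OPT}\le2\Phi$. ∎

### 3.2 Sketching the proxy

---

**Algorithm 1. One estimate of $\Psi$**

**Pre-Processing:** Draw three independent families of 4-wise independent signs: $r_{\{u,v\}}$ on pairs, and $s_x$ and $s'_x$ on vertices. Let $r(u,v)$ be $r_{\{u,v\}}$ if $u<v$ and $-r_{\{u,v\}}$ if $u>v$. Set $X=0$.

**During the Stream:** While reading the list of $u$, compute $d_u$ and the three sums below. Then add to $X$ the number
$$\frac1{d_u}\Big(\sum_{v\in N[u]\setminus\{u\}}r(u,v)\Big)\Big(\sum_{x\in N[u]}s_x\Big)\Big(\sum_{y\in N[u]}s'_y\Big).$$

**Post-Processing:** Output $X^2/2$.

---

**Lemma 3.3.** *One pass and $O(\varepsilon^{-2}\log n)$ bits suffice to compute $\hat\Psi\in(1\pm\varepsilon)\Psi$ with probability at least $0.99$.*

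*Proof.* Let $T_u$ be the matrix equal to $1/d_u$ on $N[u]\times N[u]$ and zero elsewhere. Then $\|T_u-T_v\|_F^2=2\,\mathrm{dist}(u,v)$, and
$$X=\sum_{uv\in E,\ u<v}\ \sum_{x,y}r_{\{u,v\}}s_xs'_y\,\big(T_u(x,y)-T_v(x,y)\big).$$
Thus $\mathbb EX^2=2\Psi$.

Suppose 4-wise independent signs $r_i$ are independent of variables $Y_i$. Expanding and applying Cauchy–Schwarz gives $\|\sum_i r_iY_i\|_4^2\le\sqrt3\sum_i\|Y_i\|_4^2$. Three applications give $\mathbb EX^4\le27(2\Psi)^2$. By Chebyshev's inequality, averaging $O(\varepsilon^{-2})$ copies suffices.

We may assume $1/n\le\varepsilon\le1/2$, since for smaller $\varepsilon$ the graph fits in memory. As $|X|\le n^3$, rounding each update to $O(\log n)$ bits changes the average by at most $\varepsilon/100$. By Lemma 3.2, either $\Psi=0$ or $\Psi\ge1/2$. So we replace averages below $1/8$ by zero, and the rounding error is otherwise absorbed. ∎

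**Finalizing the proof of Theorem 1.** Apply Lemma 3.3 with accuracy $\varepsilon'=\varepsilon/13$ and output $2\hat\Psi/(1-\varepsilon')$. By Lemma 3.2, this lies between $\mathsf{OPT}$ and $(6+\varepsilon)\mathsf{OPT}$. ∎

## 4 An Algorithm based on Local Clusters

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a single-pass adjacency-list algorithm that uses $\mathrm{poly}(\log n,1/\varepsilon)$ bits and outputs a $(3+\varepsilon,0)$-approximation with probability at least $1-1/n$.*

Section 4.1 defines the local costs and compares their sum with $\mathsf{OPT}$. Sections 4.2 and 4.3 show how to estimate one local cost from samples. Sections 4.4 and 4.5 collect these samples from the stream.

### 4.1 A local formula for the cost

**Definition 1.** For $A,Z\subseteq V$, let $y_G(A,\emptyset)=|A|$, and for $Z\neq\emptyset$ let
$$y_G(A,Z)=|A\triangle Z|+\frac2{|Z|}\sum_{u\in A\cap Z}|N[u]\triangle Z| .$$
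Let $y_G(A)=\min_Z y_G(A,Z)$. The *local cost* of a vertex $w$ is $y_w=y_G(N[w])$.

**Lemma 4.1.** $\mathsf{OPT}\le\frac12\sum_w y_w\le3\,\mathsf{OPT}$.

Let $\rho_u=o_u/d_u\in[0,1]$. The main step is to show that any set $Z$ certifies a bound on these ratios, even if we examine the lists of only some of its members.

**Claim 4.2.** *For all $\emptyset\ne W\subseteq Z\subseteq V$,*
$$\sum_{u\in W}\rho_u\le|Z\setminus W|+\frac2{|Z|}\sum_{u\in W}|N[u]\triangle Z| .$$

*Proof.* Let $I=Z\setminus W$, $k=|W|$, $\iota=|I|$ and $z=k+\iota$. For $u\in W$, put
$$r_u=|Z\setminus N[u]|,\qquad e_u=|N[u]\setminus Z|,\qquad \tau_u=(1-\rho_u)r_u+\rho_ue_u\ge0 .$$
Since $d_u=z-r_u+e_u$, we have $z\rho_u=o_u+r_u-\tau_u$. The claim is therefore equivalent to
$$\sum_{u\in W}o_u\le z\iota+\sum_{u\in W}(r_u+2e_u+\tau_u).\tag{1}$$

For $x\notin W$, let $\xi_x$ be the number of neighbors of $x$ in $W$, and let $f_x$ be the number of mistakes of $\mathcal O$ between $x$ and $W$. Let $M$ count the non-edges inside $W$. Let $F$ count the mistakes of $\mathcal O$ on pairs that meet $W$.

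Call a cluster $O$ *dominant* if $|O\cap W|>k/2$. Let $\pi=|O\cap W|/k$ for the dominant cluster, and $\pi=0$ if there is none. Call any other cluster *small* if $|O\setminus Z|\le z/2$, and *large* otherwise. Let $I'$ be the set of vertices of $I$ that lie in small clusters.

Put $c=M+\sum_{x\notin W}\xi_x$. No change to $\mathcal O$ lowers its cost, which gives three inequalities:

- Making $W$ a new cluster gives $F\le c$.
- Moving $W$ into the dominant cluster $O$ gives $F\le c+\sum_{x\in O\setminus W}(k-2\xi_x)$.
- Making $W\cup I'$ a new cluster gives $F\le c+\sum_{x\in I'}\big(k-2\xi_x+\frac{z+\iota}2\big)$.

In the third move, the only affected pairs that avoid $W$ lie inside $I'$ or join some $x\in I'$ to $O(x)\setminus Z$. The terms $(z+\iota)/2$ pay for them.

Add these inequalities with weights $1-\pi$, $\pi$ and $1$. Since $\sum_{u\in W}o_u=2F-\sum_{x\notin W}f_x$, we get
$$\sum_{u\in W}o_u\le2M+\sum_{x\notin W}(2\xi_x-f_x+b_x).$$
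Here $b_x=\pi(k-2\xi_x)$ if $O(x)$ is dominant, $b_x=k-2\xi_x+(z+\iota)/2$ if $x\in I'$, and $b_x=0$ otherwise.

The right side of (1) equals $2M+\sum_{x\in I}(z+k-\xi_x)+\sum_{x\notin Z}2\xi_x+\tau(W)$. Define the excess of $x$ by
$$\chi_x=b_x-f_x\quad(x\notin Z),\qquad \chi_x=b_x-f_x+3\xi_x-k-z\quad(x\in I).$$
It suffices to prove $\chi(O\setminus W)\le\tau(O\cap W)$ for each cluster $O$. Let $p=|O\cap W|$. Every $x\in O\setminus W$ satisfies $f_x\ge|\xi_x-p|$.

*Dominant clusters.* For $x\notin Z$, we have $b_x=p-2\pi\xi_x\le p-\xi_x\le f_x$. For $x\in I$, the bounds $f_x\ge\xi_x-p$ and $z\ge k$ give $\chi_x\le2(1-\pi)(\xi_x-k)\le0$.

*Small clusters.* For $x\notin Z$, we have $\chi_x=-f_x\le0$. For $x\in I$, we have $\chi_x=\xi_x-f_x-k/2\le p-k/2\le0$.

*Large clusters.* Each of the at most $\iota$ vertices of $O\cap I$ has $\chi_x\le p-\iota$, so together they contribute at most $p^2/4$. For $u\in O\cap W$, let $q_u$ count its non-neighbors in $O\setminus Z$. The vertices of $O\setminus Z$ contribute at most $-q(O\cap W)$. It remains to show that $\tau_u+q_u\ge p/4$ for each such $u$.

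We have $e_u+q_u>z/2\ge p$ and $\tau_u\ge\min(r_u,e_u)$. So we are done if $r_u+q_u\ge p/4$. Otherwise $e_u-r_u>3z/8$, and hence $(e_u-r_u)/d_u\ge1/4$. All edges from $u$ to $W\setminus O$ are cut, so $o_u\ge k-p-r_u\ge p-r_u$. Therefore
$$\tau_u=r_u+o_u\frac{e_u-r_u}{d_u}\ge r_u+\frac{p-r_u}4\ge\frac p4.\qquad∎$$

*Proof of Lemma 4.1.* Choosing $Z=O(w)$ for every $w$ gives $\sum_wy_w\le\sum_wo_w+2\sum_uo_u=6\,\mathsf{OPT}$.

Conversely, fix $w$ and $Z$. Apply Claim 4.2 to $W=N[w]\cap Z$ if this set is nonempty, and use $\rho_u\le1$ on $N[w]\setminus Z$. This gives $\rho(N[w])\le y_G(N[w],Z)$. Hence $\sum_wy_w\ge\sum_ud_u\rho_u=2\,\mathsf{OPT}$. ∎

### 4.2 Properties of the local problem

**Claim 4.3.** *In any graph and for any set $A$, let $Z$ be a smallest minimizer of $y_G(A,\cdot)$, and let $W=Z\cap A$. If $Z\ne\emptyset$, then:*

1. *$|Z|<2|W|$;*
2. *every $x\in Z\setminus A$ has more than $|W|/2$ neighbors in $W$;*
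3. *every $u\in W$ has $d_u\le7|A|$.*

*Proof.* Let $z=|Z|$, $k=|W|$ and $B=\sum_{u\in W}|N[u]\triangle Z|$. Since $Z$ is strictly better than $\emptyset$, we have $2B/z<2k-z$. This proves the first item. If $z=1$, it forces $k=1$ and $B=0$, and the other items follow.

Let $z\ge2$, and delete a vertex from $Z$. If $B$ changes by $B'$, the objective changes by
$$\pm1+\frac{2B}{z(z-1)}+\frac{2B'}{z-1},$$
which must be positive.

For $x\in Z\setminus A$ with $\xi_x$ neighbors in $W$, the first term is $-1$, the second is below $1$, and $B'=2\xi_x-k$. Hence $\xi_x>k/2$. For $u\in W$, the first two terms total less than $3$, and $B'\le z-1-|N[u]\triangle Z|$. Hence $|N[u]\triangle Z|<2.5z$, and $d_u<3.5z<7|A|$. ∎

From now on, fix $w$ and write
$$A=N[w],\qquad d=|A|,\qquad \psi=\psi_w=\sum_{u\in A}\mathrm{dist}(u,w).$$
Note that $\psi\le d$ and $\sum_w\psi_w=2\Psi$. For $u\in A$ and $x\in V$, define
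$$h_u=\frac{|N[u]\triangle A|}d,\qquad A^\circ=\{u\in A:h_u\le9\},\qquad \gamma_x=\frac{|\{u\in A^\circ:x\in N[u]\triangle A\}|}d .$$
Claim 3.1 gives
$$\frac{h_u}{1+h_u}\le\mathrm{dist}(u,w)\le h_u.\tag{2}$$
Consequently $\gamma(V)=h(A^\circ)\le10\psi$, and for $\theta\le1$ at most $2\psi/\theta$ vertices have $h_u\ge\theta$. Also $\gamma_x\le h_x$ for $x\in A$, and $A^\circ$ contains every $u\in A$ with $d_u\le8d$. Finally, let
$$g(x)=\begin{cases}\min(2h_x,\ 3-4\gamma_x)-2\,\mathrm{dist}(x,w)&x\in A,\\ \min(0,\ 3-4\gamma_x)&x\notin A.\end{cases}$$
The preceding bounds give $|g(x)|\le3$ and $\sum_x|g(x)|=O(\psi)$.

**Claim 4.4.** $y_w=2\psi+g(V)\pm O(\psi^2/d)$. *In particular, $y_w=O(\psi)$.*

*Proof.* We may assume that $\psi/d$ is below a small constant, since otherwise every term is $O(\psi^2/d)$. For $D\subseteq V$, let
$$\ell(D)=2h(A\setminus D)+\sum_{x\in D}(3-4\gamma_x).$$
Minimizing one vertex at a time gives $\min_D\ell(D)=2\psi+g(V)$.

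Suppose $|D|=O(\psi)$ and $A\setminus D\subseteq A^\circ$. For $Z=A\triangle D$, we have $|Z|=d\pm|D|$ and
$$\sum_{u\in A\cap Z}|N[u]\triangle Z|=\sum_{u\in A\setminus D}|(N[u]\triangle A)\triangle D|=d\big(h(A\setminus D)+|D|-2\gamma(D)\big)\pm O(|D|^2).$$
This sum is $O(\psi d)$, so $y_G(A,Z)=\ell(D)\pm O(\psi^2/d)$.

A minimizer of $\ell$ meets both assumptions: it contains $A\setminus A^\circ$, and each of its members has $h_x\ge1/2$ or $\gamma_x\ge1/2$. This proves the upper bound on $y_w$, and hence $y_w=O(\psi)$.

Now let $Z$ be a smallest minimizer of $y_G(A,\cdot)$. Then $D=A\triangle Z$ also meets both assumptions, by $|D|\le y_w$ and Claim 4.3. This proves the lower bound. ∎

### 4.3 Estimating one local cost from samples

Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$. Set
$$\kappa=\eta^{12},\qquad t=\Theta(\kappa^{-2}\log^2n),\qquad m=4t/\kappa^2,\qquad R=m/\eta^2 .$$
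Hash the vertices $t$-wise independently to strings of $\lceil\log_2n\rceil$ bits. Let $S_i$ be the set of vertices whose first $i$ bits are zero, and let $S_{-1}=S_0=V$.

Fix any family of $2^{O(\kappa^{-2}\log^2n)}$ functions $f:V\to[0,1]$. By Proposition 2.1, with probability $0.99$ all of them satisfy
$$|2^if(S_i)-f(V)|\le\kappa\big(f(V)+2^im\big)\quad\text{for all }i\ge0.\tag{$*$}$$
Our family consists of the functions to which we apply $(*)$ below. They depend only on $G$ and $\eta$. Apart from the averages in Claim 4.6, there are polynomially many of them. Bounded signed functions are handled by scaling their positive and negative parts. We assume $(*)$ throughout this subsection.

**Signatures and scale.** The *signature* $\sigma_i(v)$ is $N[v]\cap S_i$ if this set has at most $R$ elements, and $\bot$ otherwise. The *scale* $i=i(w)$ is the largest index with $|A\cap S_i|\ge m$, or $0$ if there is none. Put $T=A\cap S_i$. By $(*)$, the scale is not the last index, and
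$$d\le3\cdot2^im,\qquad |T|\le4m,\qquad 2^im\le2d\ \text{ if }i>0.$$
Thus $2^if(S_i)$ estimates $f(V)$ with error at most $\kappa(f(V)+2d)$.

**Estimates.** For $x\in A$, let
$$\hat h_x=|\sigma_i(x)\triangle T|/|T|,\qquad \widehat{\mathrm{dist}}_x=\mathrm{dist}(\sigma_i(x),T).$$
If $\sigma_i(x)=\bot$, we use the values $\infty$ and $1$ instead. There are two cases:

- If $\sigma_i(x)\ne\bot$, then $i=0$ or $d_x=O(d/\eta^2)$. Both estimates have error $O(\kappa/\eta^2)$. For the second, we use that $c^2/a$ is Lipschitz on $0\le c\le a$.
- If $\sigma_i(x)=\bot$, then $d_x=\Omega(d/\eta^2)$. So $h_x>9$ and $\mathrm{dist}(x,w)=1-O(\eta^2)$.

A *witness* is a vertex $u\in T$ with $\hat h_u\le1$. Let $\hat\gamma_x$ be the number of witnesses $u$ with $x\in N[u]\triangle A$, divided by $|T|$. Define $\hat g$ by substituting these three estimates into the definition of $g$.

**Marked vertices and level.** A vertex $x$ is *marked* if $x\in A$ and $\hat h_x\ge2\eta$, or if $x\notin A$ and $\hat\gamma_x\ge1/2$. The *level* $j=j(w)$ is the smallest $j\ge0$ such that $j=i$ or $S_j$ has fewer than $\eta^2m$ marked vertices. The *correction* of $w$ is
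$$c_w=\begin{cases}2^j\sum_{x\in S_j\text{ marked}}\hat g(x)&j<i,\\[2pt] 2^i\Big(y_{G[S_i]}(T)-2\sum_{x\in T}\widehat{\mathrm{dist}}_x\Big)&j=i.\end{cases}$$

**Lemma 4.5.** $c_w=y_w-2\psi\pm O(\eta\psi)$, *and* $|c_w|=O(2^jm)$.

We first show that the sample preserves the local optimum.

**Claim 4.6.** *If $i>0$, then $2^iy_{G[S_i]}(T)=y_w\pm O(\eta^4d)$.*

*Proof.* Put $\zeta=\eta^4$, so that $\kappa=\zeta^3$. Let $U=A^\circ\cup\{x\notin A:\gamma_x\ge\zeta/8\}$. This set has size $O(d/\zeta)$.

Represent a solution $Z\subseteq V$ by the vector $a=\mathbf 1_Z$, and a sampled solution $Z'\subseteq S_i$ by $a'=2^i\mathbf 1_{Z'}$. The *mass* of a solution is the sum of the entries of its vector. We multiply all sampled objective values by $2^i$.

It suffices to match a smallest minimizer of either problem by a solution of the other, at an extra cost of $O(\zeta d)$. A solution of mass below $\zeta d$ has value at least $d-O(\zeta d)$, so the empty set matches it. Otherwise, Claim 4.3 shows that the minimizer has mass at most $3d$ and lies in $U$. For the sampled problem, this also uses $(*)$ to transfer the bounds on degrees and on numbers of neighbors in $A^\circ$.

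Let $\mathcal T$ consist of the following functions from $U$ to $[0,1]$:

- the indicators of $U$ and $A$;
- the indicators of $N[v]$ and $A\cap N[v]$, for every $v\in V$;
- the function $u\mapsto\mathbf 1[u\in A]\,d_u/(10d)$.

Call $a$ and $a'$ *close* if both are supported on $U$ and $|\langle f,a-a'\rangle|=O(\zeta^2d)$ for all $f\in\mathcal T$.

*Close solutions have close values.* We have
$$y_G(A,Z)=d+a(U)-2a(A)+\frac2{a(U)}\sum_{u\in A}a_u\big(d_u+a(U)-2a(N[u])\big).$$
By $(*)$, the sampled value is the same expression in $a'$, up to $O(\kappa d)$. The linear terms are controlled directly by $\mathcal T$. For the quadratic term,
$$\sum_{u\in A}a_u\,a(N[u])\approx\sum_{u\in A}a_u\,a'(N[u])=\sum_xa'_x\,a(A\cap N[x])\approx\sum_xa'_x\,a'(A\cap N[x])=\sum_{u\in A}a'_u\,a'(N[u]).$$
Each approximation has error $O(\zeta^2d^2)$. Both masses are $\Omega(\zeta d)$, so the two values differ by $O(\zeta d)$.

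*Close solutions exist.* For a fixed minimizer $Z$ of the original problem, $Z\cap S_i$ is close to $Z$, by $(*)$ applied to the functions $f\cdot\mathbf 1_Z$.

For the converse, let $K$ be the convex hull of $\pm\mathcal T$. By Hoeffding's inequality, every $\varphi\in K$ is pointwise within $\kappa$ of an average of $O(\kappa^{-2}\log n)$ members of $\pm\mathcal T$. (This is Maurey's sampling argument.) Apply $(*)$ to the positive parts of all these averages. It follows that there is $\lambda=O(\kappa d/\zeta)=O(\zeta^2d)$ such that, for all $\varphi\in K$,
$$\langle\varphi,a'\rangle\le2^i\varphi_+(U\cap S_i)\le\varphi_+(U)+\lambda=\max_{b\in[0,1]^U}\langle\varphi,b\rangle+\lambda .$$
By the minimax theorem, a single $b\in[0,1]^U$ satisfies $\langle\varphi,a'-b\rangle\le\lambda$ for all $\varphi\in K$. Round its coordinates independently to $\{0,1\}$. With positive probability, every inner product with $\mathcal T$ changes by $O(\sqrt{|U|\log n})$. This is $O(\zeta^2d)$ because $d\ge m$. The resulting set is close to $Z'$. ∎

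*Proof of Lemma 4.5.* The bound $|c_w|=O(2^jm)$ follows from the definition. Let
$$H^-=\{x\in A:h_x\ge3\eta\},\qquad H^+=\{x\in A:h_x\ge\eta\}\cup\{x\notin A:\gamma_x\ge1/3\}.$$
The witnesses lie in $A^\circ$ and include $T\setminus H^-$. So $(*)$ gives
$$\gamma_x-|H^-|/d-O(\kappa)\le\hat\gamma_x\le\gamma_x+O(\kappa).\tag{3}$$
The marked set therefore contains $H^-$ and is contained in $H^+$, and $|H^+|=O(\psi/\eta)$.

If $j>0$, then $|H^+\cap S_{j-1}|\ge\eta^2m$. By $(*)$,
$$2^jm=O(\psi/\eta^3).\tag{4}$$
Thus the term $\kappa2^jm$ in $(*)$ is $O(\eta^9\psi)$. If $j=0$, sums over $S_j$ have no sampling error.

*Case $j<i$.* Here $|H^-\cap S_j|<\eta^2m$, so $|H^-|=O(\eta^2d)$. It follows that $\psi=O(\eta d)$. By (3) and the bounds on the other two estimates, $\hat g=g\pm O(\eta^2)$ everywhere.

An unmarked $x\notin A$ has $\gamma_x<3/4$, and so $g(x)=0$. An unmarked $x\in A$ has $\gamma_x\le h_x<3\eta$, and so (2) gives $0\le g(x)\le6\eta\,\mathrm{dist}(x,w)$. Therefore
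$$c_w=2^jg(S_j)\pm O\Big(\eta^22^j|H^+\cap S_j|+\eta2^j\sum_{x\in A\cap S_j}\mathrm{dist}(x,w)\Big)=g(V)\pm O(\eta\psi).$$
Claim 4.4 finishes this case.

*Case $j=i$.* A vertex with signature $\bot$ has its distance estimated with relative error $O(\eta^2)$. If $i=0$, there is no other error. If $i>0$, then Claim 4.6 and $(*)$ bound the total error by $O(\eta^4d+\eta^2\psi+\kappa d/\eta^2)$. This is $O(\eta\psi)$, because (4) gives $d=O(\psi/\eta^3)$. ∎

### 4.4 A sketching tool for the corrections

For $0\le j\le i$ and $Q\subseteq V$, we define a formal signed sum of tuples $P(i,j,Q)$. Each $w\in Q$ contributes the triples
$$\sum_{x\in N[w]\cap S_{j-1}}\big([w,x,\sigma_i(x)]-[w,x,\sigma_i(w)]\big)$$
and the quadruples
$$\sum_{u\in N[w]\cap S_i}\Big(\sum_{x\in N[u]\cap S_{j-1}}[w,u,x,\sigma_i(u)]-\sum_{x\in N[w]\cap S_{j-1}}[w,u,x,\sigma_i(w)]\Big).$$
Quadruples whose signature is $\bot$ are omitted. A tuple *survives* if its coefficient is nonzero, in which case the coefficient is $\pm1$. We show that few tuples survive, that they can be recovered, and that they determine the corrections.

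**Claim 4.7.** *The number of survivors in $P(i,j,V)$, counted as zero when $(*)$ fails, has expectation $O(R^22^{-j}\Psi)$.*

*Proof.* Under $(*)$, a vertex whose signature is not $\bot$ has degree at most $\Lambda=2^{i+1}R$. So the first two entries $w,u$ of a survivor form an edge with $\min(d_u,d_w)\le\Lambda$. Fix such an ordered pair, and put $\Delta=|N[u]\triangle N[w]|$ and $J=J(u,w)$. Then $J\ge\Delta/(\Lambda+\Delta)$, so $\min(\Delta,\Lambda)\le2\Lambda J$.

The two signatures differ only if $S_i$ meets $N[u]\triangle N[w]$. This has probability at most $\min(1,2^{-i}\Delta)\le4RJ$. The same bound holds after conditioning on the hash values of two vertices of $N[u]\cap N[w]$. There are three kinds of survivors:

- Triples require $u\in S_{j-1}$ and different signatures. They contribute $O(R2^{-j}J)$.
- Quadruples with $x\in N[u]\triangle N[w]$ require $x$ to lie in a neighborhood of size at most $\Lambda$. There are at most $\min(\Delta,2\Lambda)$ choices of $x$, each sampled together with $u$ with probability at most $2^{1-i-j}$. They contribute $O(R2^{-j}J)$.
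- Quadruples with $x\in N[u]\cap N[w]$ require different signatures. Allowing for $x=u$, they contribute $O\big(2^{-i}(1+\Lambda2^{-j})RJ\big)=O(R^22^{-j}J)$.

Summing over edges and using Claim 3.1 completes the proof. ∎

**Claim 4.8.** *Suppose membership in $Q$ is given by a stored hash function. A single-pass sketch of $\mathrm{poly}(s,R,\log n)$ bits recovers $P(i,j,Q)$ with probability $1-n^{-2}$ whenever at most $s$ tuples survive.*

*Proof.* Encode a tuple by $O(R)$ integers in $[0,n+1]$, and read them as the exponents of a monomial. Then $P$ becomes a polynomial of degree $O(Rn)$. We maintain its values at $\Theta(sR\log n)$ independent random points, over a prime field whose size exceeds twice the degree.

Assign each term in the definition of $P$ to the vertex $v$ whose signature it carries. The terms assigned to $v$ form at most four product sets. Each factor is $\{v\}$, $\{\sigma_i(v)\}$, or the intersection of $N[v]$ with one of $Q$, $S_i$, $S_{j-1}$. The value of a product set at a point is a product of sums over its factors. These sums, and $\sigma_i(v)$, can be computed while reading the list of $v$.

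There are $2^{O(sR\log n)}$ signed sums of at most $s$ tuples. By Schwartz–Zippel, an incorrect one agrees with $P$ at each point with probability at most $1/2$. By a union bound, exhaustive search finds only the correct sum, except with probability $n^{-2}$. ∎

**Claim 4.9.** *Under $(*)$, the sum $P(i,j,Q)$ and the hash functions determine*
$$\sum\{c_w:\ w\in Q,\ i(w)=i,\ j(w)=j\}.$$

*Proof.* Consider a vertex $w$ that is the first entry of a survivor. If a triple for $w$ survives, then a negative triple reveals $\sigma_i(w)$. Otherwise, every vertex of $N[w]\cap S_i$ has the same signature as $w$, and any surviving quadruple reveals it. Discard $w$ if this signature is $\bot$, since then $i\ne i(w)$. Otherwise we know $T=N[w]\cap S_i$, and the sizes of $T$ and $T\cap S_{i+1}$ tell us whether $i=i(w)$.

Suppose $i=i(w)$. The triples list every $x\in A\cap S_{j-1}$ whose signature differs from $T$, together with that signature. So we know the signatures of all vertices of $T$, the witnesses, and the marked vertices of $A\cap S_{j-1}$.

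For a witness $u$ and $x\in S_{j-1}$, the coefficients of the quadruples beginning with $w,u,x$ sum to $\mathbf 1[x\in N[u]]-\mathbf 1[x\in A]$. This gives $\hat\gamma_x$, and if $\hat\gamma_x>0$, the sign tells us whether $x\in A$. We thus know all marked vertices in $S_{j-1}$ and their values $\hat g(x)$. This decides whether $j=j(w)$, and gives $c_w$ if $j<i$.

If $j=i$, Claim 4.3 lets us restrict the minimization in $G[S_i]$. We need only the vertices of $T$ with sampled degree at most $7|T|\le R$, together with their sampled neighbors outside $T$. The signatures contain all the required data.

Finally, suppose $w\in Q$ has scale $i$ and level $j$ but no survivor. Then $S_{j-1}$ has no marked vertex, which forces $j=0$. If $i>0$, the sum defining $c_w$ is empty. If $i=0$, then $N[u]=A$ for all $u\in A$. In both cases $c_w=0$. ∎

### 4.5 The algorithm

---

**Algorithm 2. Estimating the sum of the local costs**

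**Pre-Processing:** Draw the sets $S_i$. Independently for each $0\le\ell\le2\log_2n$, draw a set $Q_\ell$ that contains the vertices pairwise independently with probability $2^{-\ell}$. Set $s=\Theta(R^2m\eta^{-2}\log^2n)$.

**During the Stream:** Compute $\hat\Psi$ by Lemma 3.3 with accuracy $\eta$. Maintain the sketch of Claim 4.8 for every $P(i,j,Q_\ell)$.

**Post-Processing:**

1. If $\hat\Psi=0$, return $0$.
2. For each $j$, let $\ell_j$ be the largest $\ell\ge0$ with $2^{\ell+j}m\le\eta^2\hat\Psi$, or $0$ if there is none.
3. Recover every $P(i,j,Q_{\ell_j})$. Using Claim 4.9, compute
$$C=\sum_w\mathbf 1\big[w\in Q_{\ell_{j(w)}}\big]\,2^{\ell_{j(w)}}c_w .$$
4. Return $Y=2\hat\Psi+C/2$.

---

**Finalizing the proof of Theorem 2.** All seeds, sketches and searches use $\mathrm{poly}(\log n,1/\varepsilon)$ bits. Condition on $\hat\Psi\in(1\pm\eta)\Psi$. The case $\Psi=0$ is immediate, so assume $\Psi>0$.

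We have $2^{-\ell_j}\le2^{j+1}m/(\eta^2\hat\Psi)$. By Claim 4.7, each of the $O(\log^2n)$ sums in Step 3 has $O(R^2m/\eta^2)$ survivors in expectation, counted on the event $(*)$. By Markov's inequality and Claim 4.8, with probability at least $0.97$ the event $(*)$ holds and all these sums are recovered.

Fix sets $S_i$ that satisfy $(*)$. Over the choice of the sets $Q_\ell$, the quantity $C$ has mean $\sum_wc_w$. Lemma 4.5 and Claim 4.4 give $|c_w|=O(\min(2^{j(w)}m,\psi_w))$. Hence
$$\mathrm{Var}(C)=\sum_w\big(2^{\ell_{j(w)}}-1\big)c_w^2\le O(\eta^2\Psi)\sum_w|c_w|=O(\eta^2\Psi^2).$$
By Chebyshev's inequality and Lemma 4.5, we have $C=\sum_wy_w-4\Psi\pm O(\eta\Psi)$ with probability $0.99$. Since $\Psi\le3\,\mathsf{OPT}$, with overall probability at least $0.9$,
$$Y=\tfrac12\sum_wy_w\pm O(\eta)\,\mathsf{OPT}.$$
By Lemma 4.1, $(1+\varepsilon/6)Y$ is a $(3+\varepsilon,0)$-approximation when $\eta/\varepsilon$ is small enough. The median of $O(\log n)$ independent copies succeeds with probability at least $1-1/n$. ∎

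## 5 A Lower Bound for Ratios below 4/3

**Theorem 3.** *Let $\alpha\ge1$ and $\beta\ge0$ be constants with $\alpha+4\beta<4/3$. Any single-pass adjacency-list algorithm that outputs an $(\alpha,\beta n)$-approximation with probability $0.99$ uses $\Omega(\sqrt n)$ bits.*

*Proof.* A path on $s$ vertices has optimal cost $\lfloor(s-1)/2\rfloor$. Pairing consecutive vertices achieves this cost. Conversely, the path contains that many induced two-edge paths that share no vertex pair, and each forces a mistake. Optimal costs add over connected components.

Given an instance of Proposition 2.2, create vertices $p_{i,b}$, $a_{i,b}$ and $c_{i,b}$ for $i\in[k]$ and $b\in\{0,1\}$. Thus $n=6k$. The edges are:

- $a_{i,b}c_{i,b}$ for all $i,b$, which both players know;
- $p_{i,x_i}a_{i,x_i}$ for all $i$, which Alice knows;
- $c_{i,b}c_{j,b\oplus w_{ij}}$ for each matching edge $ij$ and each $b$, which Bob knows.

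Alice streams the lists of the $p$- and $a$-vertices and sends the memory state. Bob streams the lists of the $c$-vertices.

If $x_i\oplus x_j=w_{ij}$, the matching edge $ij$ produces paths on six and four vertices, of total cost $3$. Otherwise it produces two paths on five vertices, of total cost $4$. All remaining vertices are isolated. So $\mathsf{OPT}$ is $n/4$ in one case and $n/3$ in the other. Since $\alpha n/4+\beta n<n/3$, Bob can tell the cases apart. ∎

**Remark.** Our algorithms use the fact that each edge appears in the lists of both endpoints. This is necessary. If each vertex lists only its *earlier* neighbors, any finite ratio with additive error below $n/3$ requires $\Omega(n)$ bits. The argument is a standard INDEX reduction, like those behind the bounds of [ACG+15, LVZ26].

Alice holds $x\in\{0,1\}^k$. She streams vertices $a_1,\dots,a_k,u_1,\dots,u_k$, with a clique on the $a_i$ and on those $u_i$ with $x_i=1$. Bob holds an index $j$. He streams a clique $b_1,\dots,b_k$, with every vertex joined to $u_j$. If $x_j=0$, then $\mathsf{OPT}=0$. If $x_j=1$, the paths $a_iu_jb_i$ force $\mathsf{OPT}\ge k=n/3$.
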